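# How Far Diameter Can Improve Cut Size Bounds for Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2006) bounds the error of a vertex labeling by counting the $k$-class labelings whose cut size is at most $\rho$ times the minimum $k$-cut size. He asks whether graph parameters such as diameter, minimum degree and chordality yield smaller counts. I determine the best possible improvement for simple graphs of fixed diameter. For fixed $k\ge2$, $D\ge2$ and $\rho\ge1$ with $k(k-1)\rho$ not an integer, the maximum count over $n$-vertex graphs of diameter at most $D$ is $\Theta(n^{\mathfrak e})$ for an explicit exponent $\mathfrak e$. For two classes and $D\ge4$, it is $\mathfrak e=(1-2/D)\lfloor2\rho\rfloor$. Thus the linear bound known for exact minimum cuts fails for every $\rho>1$ once $D\ge5$. The extremal graphs are chordal, and the result extends to a polynomial lower bound on the minimum degree.

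## 1. Introduction

Networks whose vertices we wish to classify often have small diameter. A common way to classify them is to prefer labelings in which few edges join different classes. It is natural to ask whether small diameter makes this preference more informative.

Hanneke (2006) analyzes the preference by counting. For fixed $k$ and $\rho$, his Lemma 2 shows that $O(n^{2(k-1)\rho})$ labelings have cut size within a factor $\rho$ of the minimum $k$-cut size. The logarithm of this count is the complexity term in his error bounds. Gupta et al. (2022) reduced the exponent to $k\rho$. Cong and Xu (2026) reduced it to $\lfloor k\rho\rfloor$, extending the case $k=2$ of Karger (2000). This last exponent is optimal for general graphs.

Further progress must therefore use more information about the graph. In his discussion of open problems, Hanneke proposes extending the results of Chandran and Ram (2004), who bound the number of exact minimum 2-cuts by structural parameters. For example, there are $O(n)$ minimum cuts if the graph has bounded radius or is chordal. In a similar spirit, a simple graph of minimum degree $d$ has $O((n/d)^2)$ minimum cuts other than single vertices (Lo et al., 2021).

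In this paper, I construct examples that limit such an extension, and prove that they are extremal for diameter and minimum degree. The table shows some of the resulting exponents of $n$ for simple graphs of diameter at most $D$. To my knowledge, no bound below that of Cong and Xu was known in these cases.

| | Hanneke | Cong and Xu | $D=8$ | $D=6$ | $D=4$ |
|---|---|---|---|---|---|
| $k=2,\ \rho=1.1$ | 2.2 | 2 | 3/2 | 4/3 | 1 |
| $k=2,\ \rho=2.1$ | 4.2 | 4 | 3 | 8/3 | 2 |
| $k=3,\ \rho=1.1$ | 4.4 | 3 | 9/4 | 2 | 2 |

Section 2 sets up the notation, and Section 3 constructs the examples. Section 4 gives the matching upper bound and its consequence for learning. That bound rests on a new count in terms of chains of nested cuts, valid for every connected multigraph. Section 5 discusses the hypotheses.

## 2. Labelings of Small Cut Size

A *graph* is connected, undirected, unweighted and simple. A *multigraph* may also have parallel edges. A graph is *chordal* if it has no induced cycle of length four or more. For a vertex set $A$, let $d(A)$ be the number of edges leaving $A$. A *contraction* identifies the vertices in each part of a partition and discards loops.

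A labeling is a map $h:V\to\{1,\dots,k\}$. Its *cut size* $c(h)$ is the number of edges whose ends have different labels. The *minimum $k$-cut size* $c_k(G)$ is the least cut size of a labeling that uses all $k$ labels, and is infinite if there are fewer than $k$ vertices. Contraction cannot decrease it.

**Definition 1.** For a graph $G$ with $n\ge k$ vertices, let
$$N_\rho(G)=|\{h: c(h)\le\rho\,c_k(G)\}|.$$

**Definition 2.** For $D\in\{2,3,\dots,\infty\}$ and $\gamma\in[0,1)$, let $\beta=1-\max\{2/D,\gamma\}$ and
$$\mathfrak e=\max\left\{a+\beta b\ :\ a,b\in\mathbb Z_{\ge0},\ b\ne1,\ \frac a{k-1}+\frac bk\le\rho\right\}.$$

Here $D$ will bound the diameter from above, and $n^\gamma$ will bound the minimum degree from below. Taking $\gamma=0$ imposes no degree condition. Throughout, implied constants may depend on $k,\rho,D,\gamma$, but never on the graph.

Two special cases with $\gamma=0$ are worth recording.

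- If $k=2$ and $\rho\ge1$, then $\mathfrak e=\lfloor\rho\rfloor$ for $D\le3$, and $\mathfrak e=(1-2/D)\lfloor2\rho\rfloor$ for $D\ge4$.
- If $1<\rho<1+\frac1{k(k-1)}$, then $\mathfrak e=\max\{k-1,\ k(1-2/D)\}$. The exponent is constant up to diameter $2k$ and increases after that.

## 3. Graphs with Many Small Cuts

**Theorem 1.** *(Examples) Fix $k\ge2$ and $\rho\ge1$ such that $k(k-1)\rho$ is not an integer.*

*(a) Fix an integer $D\ge2$ and $\gamma\in[0,1)$. For all large $n$, there is a chordal $n$-vertex graph $G$ with diameter at most $D$, radius at most $\lceil D/2\rceil$, minimum degree at least $n^\gamma$, and $N_\rho(G)=\Omega(n^{\mathfrak e})$.*

*(b) For all large $n$, there is a chordal $n$-vertex graph $G$ with diameter $O(\log n)$ and $N_\rho(G)=\Omega((n/\log n)^{\lfloor k\rho\rfloor})$.*

The construction starts from two known sources of small cuts: parallel paths (Henzinger & Williamson, 1996) and rings of cliques (Lo et al., 2021). I add shortcuts that make the diameter small while contributing little to the cuts being counted.

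**The skeleton.** Choose integers $B\ge2$, $r\ge0$, and a positive multiple $t$ of 3. Place $t+1$ *top* points on a line. In the *complete* version, join every pair of them. In the *sparse* version, join consecutive points, and join the two extreme points to all the others.

Now perform the following step $r$ times. Between every two consecutive points $x<y$, insert $B-1$ new points, connect them in a path from $x$ to $y$, and make each of them adjacent to $x$. All old edges are kept.

Number the resulting points $0,\dots,M$, where $M=tB^r$. Every point is within distance $r$ of a top point. Each gap between consecutive points is spanned by at most $W$ edges, where $W=t^2+rB$ in the complete version and $W=3t+rB$ in the sparse version.

Let $\Gamma$ be the subgraph formed by the path $0,1,\dots,M$ and the two top edges $\{0,2M/3\}$ and $\{M/3,M\}$. It is 2-edge-connected.

**The cliques.** For each edge $xy$ of $\Gamma$ with $x<y$, add a new clique $Q_{xy}$. Join all its vertices to $x$, and join exactly $(k-1)p$ of them to $y$, where
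$$p=\left\lfloor\frac{n-M-1}{k(M+2)}\right\rfloor.$$
Choose the clique sizes between $kp$ and $kp+k$ so that the resulting graph $G$ has exactly $n$ vertices.

The top graph is chordal. Each later addition glues a chordal graph along an edge, so $G$ is chordal. Its minimum degree is at least $p$. Its diameter is at most $2r+3$ in the complete version and $2r+4$ in the sparse version. Every vertex is within distance $r+2$ of the point $0$.

**Lemma 1.** *If $p\ge8$, then $c_k(G)\ge k(k-1)p-4k^2$.*

*Proof.* Let $h$ use all $k$ labels. We may assume $c(h)\le k(k-1)p$. In each $Q_{xy}$ choose a most frequent label, and call the vertices with other labels *strays*. Let $J$ be the total number of strays.

A stray disagrees with at least half of its clique, so $c(h)\ge Jkp/4$ and hence $J<4k$. Each stray therefore has at least $kp-4k$ cut edges to non-strays in its clique. This proves the claim if $J\ge k-1$.

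Otherwise, subdivide each edge $xy$ of $\Gamma$ by a node carrying the chosen label of $Q_{xy}$. The subdivision is 2-edge-connected and carries at least $k-J\ge2$ labels, so at least $k-J$ of its edges are cut. Each of these accounts for at least $(k-1)p-4k$ cut edges of $G$ between a point and a clique. Hence
$$c(h)\ge J(kp-4k)+(k-J)((k-1)p-4k)\ge k(k-1)p-4k^2.\qquad\square$$

*Proof of Theorem 1.* Let $(a,b)$ be feasible in Definition 2. The assumption on $\rho$ makes the constraint strict:
$$ak+b(k-1)<\rho k(k-1).\tag{1}$$
Since $b\ne1$, we can write $b=b_1+b_2+b_3$ with nonnegative terms of equal parity, using $(b,0,0)$ or $(b-2,1,1)$.

Choose $b_i$ gaps in the $i$th third of the line. Give the point $0$ label 1, and alternate between labels 1 and 2 at the chosen gaps. By parity, neither of the two extra edges of $\Gamma$ is cut. Give each $Q_{xy}$ the label of $x$. Finally, switch any $a$ clique vertices between labels 1 and 2.

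Different choices give different labelings, so for large $M$ we obtain $\Omega(n^aM^b)$ of them. Each has cut size at most
$$a(kp+k+1)+b((k-1)p+W).$$
By (1) and Lemma 1, this is at most $\rho c_k(G)$ whenever $p\ge CW$, for a suitable constant $C$. It remains to choose the parameters.

For (a) with $D\ge3$, let $B=\lfloor\xi n^{2\beta/(D-2)}\rfloor$ for a small constant $\xi>0$. If $D=2r+3$, use the complete version with $t=3\lceil\sqrt B\rceil$. If $D=2r+4$, use the sparse version with $t=3B$. In both cases $M=\Theta(B^{(D-2)/2})$ and $W=O(B)$. Since $2\beta/(D-2)\le2/D\le1-\beta$, we have
$$M=\Theta(\xi^{(D-2)/2}n^\beta),\qquad W=O(\xi n^{1-\beta}),\qquad p=\Theta(\xi^{-(D-2)/2}n^{1-\beta}),$$
with constants independent of $\xi$. For small $\xi$, this gives $p\ge\max\{CW,n^\gamma\}$. An optimal pair $(a,b)$ then yields $\Omega(n^{\mathfrak e})$ labelings.

For $D=2$, use the complete graph. Here $c_k=(k-1)(n-k/2)$, and we may switch any $\mathfrak e=\lfloor(k-1)\rho\rfloor<(k-1)\rho$ vertices of a constant labeling.

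For (b), use the complete version with $t=3$, $B=2$ and $r=\lfloor\log_2(\xi n/\log n)\rfloor$. Then $W=O(\log n)$ and $p=\Theta(\xi^{-1}\log n)$. Take $\xi$ small and $(a,b)=(0,\lfloor k\rho\rfloor)$. $\square$

## 4. Matching Cut Bounds

The next theorem shows that the examples in Theorem 1(a) are extremal up to a constant factor. It needs no arithmetic condition on $\rho$.

**Theorem 2.** *(Diameter and degree) Fix $k\ge2$, $\rho\ge1$, $D\in\{2,3,\dots,\infty\}$ and $\gamma\in[0,1)$. Every graph $G$ with $n\ge k$ vertices, diameter at most $D$ and minimum degree at least $n^\gamma$ satisfies $N_\rho(G)=O(n^{\mathfrak e})$.*

Diameter enters the proof only through the following quantity.

**Definition 3.** Let $L_H(c)$ be the greatest length $j$ of a chain $\emptyset\ne A_1\subsetneq\dots\subsetneq A_j\subseteq V(H)$ with every $d(A_i)\le c$. Note that $1\le L_H(c)\le|V(H)|$, and that contraction cannot increase $L_H(c)$.

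**Theorem 3.** *(Chains) For each $k\ge2$ and $\rho>0$ there is a constant $C$ with the following property. Let $H$ be a multigraph on $m$ vertices with $c_k(H)\ge\kappa\ge k-1$. Then the number of labelings with $c(h)\le\rho\kappa$ is at most*
$$C\,m^{\lfloor(k-1)\rho\rfloor}\,L_H(C\kappa)^{\lfloor k\rho\rfloor-\lfloor(k-1)\rho\rfloor}.$$

Substituting $L_H\le m$ recovers the $O(m^{\lfloor k\rho\rfloor})$ bound of Cong and Xu. Theorem 3 is proved in Appendix C. I also need two lemmas, proved in Appendices A and B. In both, $G$ is as in Theorem 2, $\kappa=c_k(G)$ and $\mu=\kappa/(k-1)$, so that $1\le\mu\le n$.

**Lemma 2.** *If $D$ is finite, then $L_G(\theta\mu)=O(\mu^{(D-2)/2})$ for each fixed $\theta\ge1$.*

**Lemma 3.** *Fix a sufficiently small $\eta>0$. Put $\sigma=\max\{\mu,n^\gamma\}$ and $\rho_a=\rho-(1-2\eta)a/(k-1)$. There are contractions $H_a$ of $G$, each with $O(n/\sigma)$ vertices, such that*
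$$N_\rho(G)\le O(1)\sum_{a=0}^{\lfloor(k-1)\rho\rfloor}n^a\,\bigl|\{\text{labelings }h\text{ of }H_a: c(h)\le\rho_a\kappa\}\bigr|.$$

*Proof of Theorem 2.* Consider the term indexed by $a$ in Lemma 3. Since the floor function is right-continuous, for small $\eta$ we have
$$g:=\lfloor(k-1)\rho_a\rfloor=\lfloor(k-1)\rho\rfloor-a,\qquad b:=\lfloor k\rho_a\rfloor=\left\lfloor k\left(\rho-\frac a{k-1}\right)\right\rfloor.$$
In particular, $a+g\le\mathfrak e$.

If $g=0$, every label class of a counted labeling has fewer than $\mu$ boundary edges. There are only $O(1)$ such sets, by Fact 1(c) in Appendix A. The term is then $O(n^a)$.

Suppose $g\ge1$. Then $a+\beta b\le\mathfrak e$. This follows from Definition 2 if $b\ne1$, and from $a+\beta\le a+g$ if $b=1$.

Write $\sigma=n^x$, where $\gamma\le x\le1$. If $x\ge2/D$, Theorem 3 with $L_H\le m$ bounds the term by $O(n^{a+b(1-x)})$, and $1-x\le\beta$.

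If $x<2/D$, then $\beta=1-2/D$. By Theorem 3, Lemma 2 and $\mu\le\sigma$, the term is $O(n^{\phi(x)})$, where
$$\phi(x)=a+g(1-x)+(b-g)\frac{D-2}2\,x.$$
This function is affine, with $\phi(0)=a+g$ and $\phi(2/D)=a+\beta b$. Both values are at most $\mathfrak e$. $\square$

To apply this to learning, fix any target labeling and reveal it on $n_\ell$ uniformly chosen vertices, where $0<n_\ell<n$. Let $\hat R(h)$ and $R(h)$ be the fractions of mistakes that $h$ makes on the revealed vertices and on the other $n_u=n-n_\ell$ vertices. Let $q$ be a prior over labelings, chosen before the sample. The inequality of Derbeko et al. (2004), in the form of Hanneke's Lemma 3, states that with probability at least $1-\delta$, every $h$ with $q(h)>0$ satisfies
$$R(h)\le\hat R(h)+\sqrt{\frac n{n_u}\cdot\frac{n_u+1}{n_u}\cdot\frac{\ln(1/q(h))+\ln(1/\delta)}{2n_\ell}}.\tag{2}$$

**Corollary 1.** *Under the conditions of Theorem 2, with probability at least $1-\delta$, inequality (2) holds for all $h$ with $c(h)\le\rho c_k(G)$ when $\ln(1/q(h))$ is replaced by $\mathfrak e\ln n+O(1)$. On the graphs of Theorem 1(a), every prior has $\ln(1/q(h))\ge\mathfrak e\ln n-O(1)$ for some such $h$.*

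*Proof.* For the first claim, take $q$ uniform on these labelings. For the second, one of them has $q(h)\le1/N_\rho(G)$. $\square$

## 5. Discussion and Open Problems

For the values of $\rho$ covered by Theorem 1, fixed diameter reduces the coefficient of $\ln n$ in Hanneke's bound from $2(k-1)\rho$ to exactly $\mathfrak e$. Radius at most $r$ gives the same exponent as diameter at most $2r$. Chordality gives no further gain, and on its own it saves at most a polylogarithmic factor in the count. These statements concern counting and prior-based bounds. They are not minimax lower bounds on prediction error.

Simplicity of the graph is essential. Take $\Gamma$ with unit weights and join all other pairs by edges of tiny weight. The diameter is 1, yet the labelings of Section 3 give a count of $\Omega(n^{\lfloor k\rho\rfloor})$ whenever $k\rho$ is not an integer. The graph $\Gamma$ itself shows that large girth alone does not help. I have not determined the effect of girth combined with a degree condition.

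Some restriction on $\rho$ in Theorem 1 is also necessary. For $k=2$, $\rho=1$ and fixed $D$, the count is $O(n)$ by Chandran and Ram, whereas $\mathfrak e>1$ when $D\ge5$ and $\gamma=0$. For $\rho>1$ with $k(k-1)\rho$ an integer, the exponent lies between $\mathfrak e$ and its left limit in $\rho$. Its value where these two differ remains open.

## References

Beideman, C., Chandrasekaran, K., & Wang, W. (2023). Approximate minimum cuts and their enumeration. *SOSA*. arXiv:2211.16747.

Chandran, L. S., & Ram, L. S. (2004). On the number of minimum cuts in a graph. *SIAM Journal on Discrete Mathematics, 18*, 177–194.

Cong, Y., & Xu, C. (2026). Sharp bounds on the number of small cuts. arXiv:2609.10255.

Derbeko, P., El-Yaniv, R., & Meir, R. (2004). Explicit learning curves for transduction and application to clustering and compression algorithms. *JAIR*.

Ghaffari, M., Nowicki, K., & Thorup, M. (2020). Faster algorithms for edge connectivity via random 2-out contractions. *SODA*. arXiv:1909.00844.

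Gupta, A., Harris, D. G., Lee, E., & Li, J. (2022). Optimal bounds for the $k$-cut problem. *Journal of the ACM*. arXiv:2005.08301.

Gupta, A., Lee, E., & Li, J. (2020). The Karger–Stein algorithm is optimal for $k$-cut. *STOC*.

Hanneke, S. (2006). An analysis of graph cut size for transductive learning. *ICML*.

He, Z., & Li, J. (2022). Breaking the $n^k$ barrier for minimum $k$-cut on simple graphs. *STOC*. arXiv:2111.03221.

Henzinger, M., & Williamson, D. P. (1996). On the number of small cuts in a graph. *Information Processing Letters*.

Kamidoi, Y., Yoshida, N., & Nagamochi, H. (2007). A deterministic algorithm for finding all minimum $k$-way cuts. *SIAM Journal on Computing, 36*, 1329–1341.

Karger, D. R. (2000). Minimum cuts in near-linear time. *Journal of the ACM, 47*, 46–76.

Li, G., Kamath, P., Foster, D. J., & Srebro, N. (2022). Understanding the eluder dimension. *NeurIPS*.

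Lo, O.-H. S., Schmidt, J. M., & Thorup, M. (2021). Compact cactus representations of all non-trivial min-cuts. *Discrete Applied Mathematics*.

Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*.

## A. Proof of Lemma 2

I first record a standard observation. The *atoms* of a family of vertex sets are the classes of vertices that no member separates. Call a sequence of sets *splitting* if each set splits an atom of its predecessors. Subsequences of a splitting sequence are splitting, and a splitting sequence of length $j$ has at least $j+1$ atoms.

**Fact 1.** *Suppose $c_k(H)\ge(k-1)\mu$, and call $A$ small if $d(A)<\mu$.*

*(a) No splitting sequence consists of $k-1$ small sets.*

*(b) There are no $k$ disjoint nonempty small sets.*

*(c) There are at most $2^{k-1}$ small sets.*

*Proof.* A sequence as in (a) would give at least $k$ atoms joined by fewer than $(k-1)\mu$ edges. Any $k-1$ of the sets in (b) would form such a sequence. By (a), all the small sets are unions of atoms of a maximal splitting sequence of small sets, which has length at most $k-2$. These atoms are joined by fewer than $(k-1)\mu$ edges, so there are at most $k-1$ of them. This gives (c). $\square$

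*Proof of Lemma 2.* Put $c=\theta\mu$ and take a chain as in Definition 3. Each difference $X=A_j\setminus A_i$ has $d(X)\le2c$.

I claim that $j-i>4\theta+k$ implies $|X|>\mu/2$. By Fact 1(b), more than $4\theta$ vertices of $X$ have degree at least $\mu$. If $|X|\le\mu/2$, then, as $G$ is simple, each sends at least $\mu/2$ edges out of $X$. This would give $d(X)>2c$.

Consequently, by keeping evenly spaced members of the chain, we lose only a constant factor in length and make every consecutive difference larger than $2c$. Call these differences $X_1,\dots,X_T$. Each contains a vertex with no neighbor outside it.

Contract each $X_i$, the first retained set, and the complement of the last. The result has maximum degree at most $2c$. A shortest path in $G$ between the chosen vertices of $X_i$ and $X_j$ has its first edge inside $X_i$ and its last edge inside $X_j$. So after contraction, $X_i$ and $X_j$ are at distance at most $D-2$.

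A middle member of the chain has at most $c$ boundary edges and separates at least $\lfloor T/2\rfloor^2$ of these pairs. Each such pair is joined by a path of length at most $D-2$ through one of those edges. Counting the paths gives
$$\lfloor T/2\rfloor^2\le c\sum_{j=1}^{D-2}j(2c)^{j-1}=O(c^{D-2}).\qquad\square$$

## B. Proof of Lemma 3

The proof removes isolated labels, in the spirit of the "islands" of He and Li (2022). It then applies the random 2-out contraction of Ghaffari et al. (2020), whose component estimate I repeat because a few vertices may have low degree.

*Proof.* Let $c=\rho\kappa$ and $\eta<1/(2k)$. Call a vertex *regular* if its degree is at least $\mu$, and hence at least $\sigma$. By Fact 1(b), fewer than $k$ vertices are irregular. Call a labeling *reduced* if every regular vertex agrees with at least $\eta\mu$ neighbors.

Start from a labeling of cut size at most $c$. While some vertex violates this condition, give it the most frequent label among its neighbors. Each step lowers the cut size by at least $\mu/k-\eta\mu\ge\mu/(2k)$. So we reach a reduced labeling in $O(1)$ steps.

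Call a step *free* if the vertex afterward disagrees with fewer than $\eta\mu$ neighbors. A free step lowers the cut size by at least $(1-2\eta)\mu$, and can be reversed in at most $kn$ ways. Any other step can be reversed in $O(1)$ ways, since at most $2c/(\eta\mu)$ vertices meet $\eta\mu$ or more cut edges. For small $\eta$, there are at most $\lfloor(k-1)\rho\rfloor$ free steps. Therefore
$$N_\rho(G)\le O(1)\sum_{a=0}^{\lfloor(k-1)\rho\rfloor}n^a|\mathcal R_a|,$$
where $\mathcal R_a$ is the set of reduced labelings of cut size at most $\rho_a\kappa$.

Now let every regular vertex choose two incident edges, independently and uniformly, and contract all chosen edges. Fix $h\in\mathcal R_a$. If a regular vertex meets $x$ cut edges and $y\ge\eta\mu$ uncut edges, it avoids the cut with probability $(1+x/y)^{-2}\ge e^{-2x/(\eta\mu)}$. Hence $h$ is constant on all contracted components with probability at least $p_0=e^{-4c/(\eta\mu)}$, which is a positive constant.

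To count components, explore the chosen edges outward from a vertex. Suppose exactly $j\le\sigma/8$ vertices are reached, all regular. Then $j+1$ of the $2j$ choices led to vertices already found. As $G$ is simple, this has probability at most
$$4^j(j/\sigma)^{j+1}\le2^{-j}j/\sigma.$$
These probabilities sum to at most $2/\sigma$. At most $8n/\sigma$ components have more than $\sigma/8$ vertices, and fewer than $k$ contain an irregular vertex. So the expected number of components is at most $k+10n/\sigma$.

By Markov's inequality, with probability at least $p_0/2$ the labeling $h$ survives and there are at most $2(k+10n/\sigma)/p_0$ components. By averaging, some contraction $H_a$ of this size preserves a $p_0/2$ fraction of $\mathcal R_a$. $\square$

## C. Proof of Theorem 3

Put
$$c=\rho\kappa,\quad\mu=\frac\kappa{k-1},\quad\nu=\frac\kappa k,\quad g=\lfloor c/\mu\rfloor,\quad b=\lfloor c/\nu\rfloor.$$
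Fix $\varepsilon\in(0,1)$, depending only on $k$ and $\rho$, such that
$$c<(g+1)(1-\varepsilon)\mu\qquad\text{and}\qquad c<(b+1)(1-\varepsilon)\nu.\tag{3}$$
Let $s=\lceil8c/\mu+8k\rceil$, which is a constant, and let $L=L_H(2sc)$.

I will identify each labeling by at most $b$ choices, of which at most $g$ have more than $O(L)$ options. Lemma 4 controls the total number of choices. Lemmas 5–7 control the number of expensive ones.

### C.1. An edge that is costly to cut

I use the following result (Gupta et al., 2022, Lemma 7 and Theorem 9 of the arXiv version): *a multigraph on $m\ge k$ vertices has at most $C_0m$ vertex sets with $d(A)<2c_k/k$, where $C_0$ depends only on $k$.* It is trivial for $k=2$. The first half of the next proof adapts the analysis of random contraction in that paper and in Gupta et al. (2020).

**Lemma 4.** *There is a constant $C_1\ge k$ with the following property. Let $H'$ be a contraction of $H$ with $m'$ vertices, and let $K$ be an edge set with $m'\ge C_1(1+|K|/\kappa)$. Then $H'$ has an edge $uv\notin K$ and an edge set $K'$, disjoint from $K$ and of size at most $C_1\kappa$, such that every labeling $h$ of $H'$ with $c(h)\le c$ and $h(u)\ne h(v)$ cuts at least $(1-\varepsilon)\nu$ edges of $K'$.*

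*Proof.* Open each edge outside $K$ at an independent exponential time of rate $1/\nu$. Let $f(t)$ be the expected number of components formed by the open edges at time $t$. Let $\pi_{uv}(t)$ be the probability that $u$ and $v$ are then in different components. We have
$$-f'(t)=\frac1\nu\sum_{uv\notin K}\pi_{uv}(t),\tag{4}$$
which is nonincreasing in $t$.

Call a component *light* if it has fewer than $2\nu$ boundary edges in $H'$. Light components are of three kinds.

- Fewer than $k$ have boundary smaller than $\mu$, by Fact 1(b).
- At most $2(k-1)|K|/\nu$ have $\mu-\nu=\nu/(k-1)$ or more boundary edges in $K$.
- The others have at least $\nu$ boundary edges outside $K$. There are at most $C_0m'$ candidate sets, and each is a component with probability at most $e^{-t}$.

If $j$ components are not light, at least $\nu j-|K|$ edges outside $K$ join different components. With $F=k+2k|K|/\nu$, it follows that $f'\le-f+C_0m'e^{-t}+F$. Integrating gives
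$$f(t)\le(1+C_0t)m'e^{-t}+F.$$

For $t\ge1$, monotonicity in (4) gives $-f'(t)\le f(t-1)$. For large $C_1$, there are at least $(m'-k)\mu/2-|K|\ge m'\nu/4$ edges outside $K$. So one of them satisfies
$$\pi_{uv}(t)\le4(1+C_0t)e^{1-t}+4F/m'.$$
Put $\alpha=e^{-(1-\varepsilon)t}$. Choosing first the constant $t$ and then $C_1$ large enough, we obtain $\pi_{uv}(t)\le\alpha/2$.

Start with $K'=\emptyset$. While some labeling violates the conclusion, add to $K'$ all its cut edges outside $K$. Let $F_1,F_2,\dots$ be these edge sets. Let $E_i$ be the event that all of $F_i$ is closed at time $t$. Each $E_i$ disconnects $u$ from $v$, so their union has probability at most $\alpha/2$.

Fewer than $(1-\varepsilon)\nu$ edges of $F_i$ belong to earlier sets, so they are all closed with probability at least $\alpha$. With probability at least $\alpha/2$, they are closed and no earlier $E_j$ occurs. Independently, the rest of $F_i$ is closed with probability at least $e^{-tc/\nu}$. Thus
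$$\Pr\Bigl(E_i\setminus\bigcup_{j<i}E_j\Bigr)\ge\frac\alpha2\,e^{-tk\rho}.$$
These events are disjoint, so there are at most $e^{tk\rho}$ steps. Hence $|K'|\le e^{tk\rho}c\le C_1\kappa$ for large $C_1$. $\square$

### C.2. Stars and ladders

Consider vertices $v_1,\dots,v_j$ and sets $A_1,\dots,A_j$. They form a *star* if $v_x\in A_y$ exactly when $x=y$. They form a *ladder* if $v_x\in A_y$ exactly when $x\le y$. The *cost* of a ladder is $\max_i d(A_i)$.

A ladder of cost at most $2sc$ has length at most $L$. To see this, let $B_i$ be an inclusion-minimal minimizer of $d$ among sets that meet $\{v_1,\dots,v_j\}$ in $\{v_1,\dots,v_i\}$. For $i<i'$, submodularity shows that $B_i\cap B_{i'}$ is also a minimizer for $i$. Hence $B_i\subsetneq B_{i'}$.

Li et al. (2022) use stars and ladders to bound the eluder dimension of an arbitrary family, with an exponential loss. A related argument with chains and antichains appears in a base case of Cong and Xu (2026). Here I need a bound linear in the ladder length. The first step uses tree packing as in Karger (2000).

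Given a linear order of the vertices, a *breakpoint* of a set is a gap between two consecutive vertices that it separates.

**Lemma 5.** *For any family of sets with $d(A)\le c$, there is an order in which at least half of them have at most $s$ breakpoints.*

*Proof.* While some nonempty proper set has fewer than $\mu$ boundary edges, add $\lceil\mu\rceil$ parallel edges between a pair of vertices that it separates. Each chosen set separates its own pair and no earlier pair. In reverse order, these sets form a splitting sequence of small sets of $H$. By Fact 1(a), there are at most $k-2$ of them.

Now double every edge. The result is $2\lceil\mu\rceil$-edge-connected, so it has $\lceil\mu\rceil$ edge-disjoint spanning trees (Nash-Williams, 1961). Each member of the family is crossed by at most $2c/\mu+2k\le s/4$ edges per tree on average. So some tree crosses at least half of the members at most $s/2$ times each.

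Order the vertices by their first visit in a depth-first traversal of this tree. The traversal uses each edge twice, which proves the claim. $\square$

**Lemma 6.** *Let $\mathcal A$ be a family of sets with $d(A)\le c$ that is closed under complement and has no star of size $\tau\ge2$. Let $I$ be a nonempty interval in an order of the vertices. Suppose some members of $\mathcal A$ have at most $j$ breakpoints each inside $I$, and $T$ distinct breakpoints there in total. Then there is a ladder with vertices in $I$, cost at most $2jc$, and length at least $(T+1)/(2\tau)^j$. Its sets need not belong to $\mathcal A$.*

*Proof.* If $T=0$, take one vertex and the set $V(H)$. This covers $j=0$, and we proceed by induction.

Discard the sets with no breakpoint in $I$. By taking complements, assume that all remaining sets contain the first vertex of $I$. Divide them into two groups according to whether they contain the last vertex. Keep a group that accounts for at least $T/2$ distinct breakpoints.

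Choose sets $P_1,\dots,P_r$ greedily from this group, as follows. Among the sets whose first breakpoint in $I$ comes after $q_{i-1}$, let $P_i$ have the earliest last breakpoint, and call that breakpoint $q_i$. For $i=1$, all sets are candidates. Stop when no candidate remains. Every set in the group then has some $q_i$ weakly between its first and last breakpoints.

Cut $I$ at $q_1,\dots,q_r$ into intervals $I_0,\dots,I_r$. Each set in the group has at most $j-1$ breakpoints inside each $I_i$. If $T_i$ distinct breakpoints lie inside $I_i$, then
$$\sum_{i=0}^r(T_i+1)\ge(T+1)/2.\tag{5}$$
By induction, $I_i$ carries a ladder of cost at most $2(j-1)c$ and length at least $(T_i+1)/(2\tau)^{j-1}$.

Suppose the sets in the group contain the last vertex of $I$. Then $I\setminus P_i$ is a nonempty subset of $I_{i-1}$, so the complements of the $P_i$ form a star. Hence $r+1\le\tau$, and by (5) one of the $r+1$ ladders is long enough.

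Otherwise, $P_i$ contains $I_0,\dots,I_{i-2}$ and is disjoint from $I_i,\dots,I_r$. Put $P_0=\emptyset$ and $P_{r+1}=P_{r+2}=V(H)$. Replace each set $A$ in the ladder of $I_i$ by
$$(A\cup P_i)\cap P_{i+2}.$$
The new set agrees with $A$ on $I_i$. It contains every $I_{i'}$ with $i'\le i-2$ and avoids every $I_{i'}$ with $i'\ge i+2$. Its boundary is at most $d(A)+2c$.

The ladders with even $i$ therefore concatenate into one ladder, as do those with odd $i$. By (5), one of the two has length at least $(T+1)/(4(2\tau)^{j-1})$. This suffices because $\tau\ge2$. $\square$

For $Z,A\subseteq V(H)$, define
$$\lambda_Z(A)=\min\{d(A'):A'\cap Z=A\cap Z\},$$
$$\mathcal A_Z=\{A: d(A)\le c\ \text{ and }\ d(A)\le\lambda_Z(A)+(1-\varepsilon)\mu\}.$$
Let $X_Z$ be the set of edges cut by at least one member of $\mathcal A_Z$.

**Lemma 7.** *If $|Z|\le2b$, then $|X_Z|=O(L\kappa)$.*

*Proof.* The family $\mathcal A_Z$ is closed under complement. I first bound its stars, using an uncrossing inequality of the kind in Kamidoi et al. (2007) and Beideman et al. (2023).

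Suppose $A_1,\dots,A_j\in\mathcal A_Z$, with $j\ge2$, form a star and have the same intersection with $Z$. Let $\lambda\le c$ be their common value of $\lambda_Z$. Let $U_i$ be the set of vertices lying in at least $i$ of them, and put $Y_i=A_i\setminus U_2$. Then
$$\sum_{i=1}^jd(A_i)\ge\sum_{i=1}^jd(Y_i)+\sum_{i=3}^jd(U_i).\tag{6}$$
To check (6), take an edge whose ends lie in $x$ and $y$ of the sets, with $x\ge y$. If $x=y=1$, it contributes equally to both sides. Otherwise it contributes at least $x-y$ on the left and at most $x-y$ on the right.

Each $U_i$ meets $Z$ in the same set as the $A_i$ do, so $d(U_i)\ge\lambda$. The $Y_i$ are disjoint and nonempty. By Fact 1(b) and (6),
$$j(\lambda+(1-\varepsilon)\mu)\ge(j-k)\mu+(j-2)\lambda.$$
Thus $j\le(k+2c/\mu)/\varepsilon$. There are at most $2^{2b}$ possible intersections with $Z$, so $\mathcal A_Z$ has no star of size $\tau$, for some constant $\tau\ge2$.

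Take a maximal splitting sequence in $\mathcal A_Z$, of length $T$. It has the same atoms as $\mathcal A_Z$, so $|X_Z|\le Tc$. By Lemma 5, in some order at least $T/2$ of its members have at most $s$ breakpoints each. These members have at least $T/2+1$ atoms, and hence at least $T/2$ distinct breakpoints. Lemma 6 now gives $T/2\le(2\tau)^sL$. $\square$

### C.3. Encoding a labeling

*Proof of Theorem 3.* Given $h$ with $c(h)\le c$, run the following deterministic procedure. It maintains a contraction $H'$ with $m'$ vertices, an edge set $K$, and a set $Z\subseteq V(H)$. Initially $H'=H$, and $K$ and $Z$ are empty. Each round takes the first applicable action.

1. If $m'\ge C_1(1+|K\cup X_Z|/\kappa)$, apply Lemma 4 with the edge set $K\cup X_Z$.
2. If $m'\ge C_1(1+|K|/\kappa)$, apply Lemma 4 with the edge set $K$.
3. Otherwise, record the labels of the vertices of $H'$ and stop.

Actions 1 and 2 supply, by a fixed rule that does not depend on $h$, a set $K'$ and an edge with ends $u,v$ in $H$. If $h(u)=h(v)$, contract that edge. If not, call the round a *hit* and add $K'$ to $K$. For a hit in action 1, also add $u$ and $v$ to $Z$. Throughout, $h$ remains a labeling of $H'$.

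*There are at most $b$ hits.* Each hit adds to $K$ at least $(1-\varepsilon)\nu$ new cut edges of $h$, so this follows from (3). Consequently the procedure terminates, with $|K|=O(\kappa)$ and $|Z|\le2b$ throughout. By Lemma 7, action 2 occurs only when $m'=O(L)$. Action 3 occurs only when $m'=O(1)$.

*There are at most $g$ hits in action 1.* Consider
$$\Phi=\sum_{i=1}^k\lambda_Z(h^{-1}(i)).$$
It is initially zero and never exceeds $2c$. No term decreases when $Z$ grows.

At a hit in action 1, take $i\in\{h(u),h(v)\}$, and let $A$ attain the new value of the $i$th term. Then $d(A)\le c$, and $A$ separates $u$ from $v$. For the old set $Z$ we have $uv\notin X_Z$, so $A\notin\mathcal A_Z$. Hence the $i$th term has grown by more than $(1-\varepsilon)\mu$. This holds for two values of $i$, so $\Phi$ grows by more than $2(1-\varepsilon)\mu$. The claim follows from (3).

Every contraction lowers $m'$ by one. So $h$ is determined by the action and the value of $m'$ at each hit, together with the final labels. A hit in action 1 has at most $m$ possible values of $m'$, and a hit in action 2 has $O(L)$. The final labels have $O(1)$ possibilities. Since $1\le L\le m$, the number of labelings is at most
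$$O(1)\sum_{\substack{i\le g\\ i+j\le b}}m^iL^j=O(m^gL^{b-g}).\qquad\square$$
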